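\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NC}{$\mathcal{NC}$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Neural Collapse with Exponentially Many Classes:\\ A Geometric Analysis of the Normalized Hierarchical Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

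\begin{abstract}
The standard explanation of why training finds neural collapse is that the loss has a benign landscape. The theorems behind it need the feature dimension $d$ to be of the order of the number of classes $K$, which excludes language modeling, retrieval and recommendation. In this work we prove an exact benign landscape with $d=O(\log K)$ for the hierarchical softmax, a classical output layer in these applications, under the unconstrained feature model with normalized features and classifiers. For a $b$-ary label tree of depth $L$, we first identify the global minimizers. Every node carries a simplex, the simplices along each path are orthogonal, and each feature is the normalized sum of the classifiers on its path. We then show that, at temperature parameter $\tau\ge1$, every other critical point is a strict saddle once $d\gtrsim b(L+\tau\sqrt L)+\tau^2$. More strongly, every point satisfies either a gradient domination inequality or a uniform negative curvature bound. Finally, we construct spurious local minimizers which show that the critical dimension is of order exactly $b(L+\tau\sqrt L)$ for complete trees with even $b\ge6$, $L\ge2$ and $1\le\tau\le b\sqrt L$. In particular, it is $\Theta(\tau\sqrt K)$ for such two-level softmax layers. For complete binary trees it is $\Theta(\log K)$ whenever $1\le\tau\le\sqrt{\log_2K}$.
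\end{abstract}

\section{Introduction}

Deep classifiers that are trained beyond zero training error tend to end in a rigid last-layer geometry, called \emph{neural collapse} (\NC) \cite{papyan}. It has three parts.
\begin{itemize}[leftmargin=*]
\item \textbf{(NC1) Variability collapse:} all samples of a class receive the same feature.
\item \textbf{(NC2) Simplex structure:} the $K$ class features form a simplex equiangular tight frame (ETF).
\item \textbf{(NC3) Self-duality:} each classifier vector is aligned with the feature of its class.
\end{itemize}
Most of the theory uses the \emph{unconstrained feature model} (UFM) \cite{mixon,fang}, in which the features are free variables. In this model the \NC\ solutions are the global minimizers, and when $d>K$ every other critical point has a direction of negative curvature. This was shown for weight decay in \cite{zhu,zhou}. Yaras, Wang, Zhu, Balzano and Qu \cite{yaras} treated features and classifiers on the sphere, with a temperature parameter $\tau\lesssim d$.

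\paragraph{Motivations \& contributions.}
Our starting point is two questions raised in \cite{yaras}.
\begin{itemize}[leftmargin=*]
\item \emph{Can the landscape be benign when $K\gg d$?} The authors of \cite{yaras} conjecture that it can, with recommendation and retrieval in mind. Their negative curvature direction is built from a vector orthogonal to all the classifiers. Such a vector need not exist when $K\gg d$.
\item \emph{Does the temperature matter?} Their bound on $\tau$ enters at critical points where the features are spread over directions that the classifiers do not use. They conjecture that it is an artifact of the proof.
\end{itemize}
We study both questions for the \emph{hierarchical softmax} \cite{goodman,morin,mikolov}, the form of the cross-entropy (CE) loss that was designed for very large $K$. The classes are the leaves of a $b$-ary tree of depth $L$, and each internal node has its own softmax. The model of \cite{yaras} is the case $L=1$. We prove three results.
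\begin{itemize}[leftmargin=*]
\item The loss has an explicit lower bound. It is attained exactly at a hierarchical version of \NC, which exists if and only if $d\ge(b-1)L$ (Theorem~\ref{thm:opt}).
\item The landscape is benign, in a quantitative sense, once $d\gtrsim b(L+\tau\sqrt L)+\tau^2$ (Theorem~\ref{thm:land}). The number of classes can therefore be \emph{exponential} in the feature dimension. The conclusion is exact, and the loss is neither perturbed nor regularized.
\item The temperature does matter as soon as $L\ge2$. For even $b\ge6$, spurious local minimizers persist up to $d\asymp b\tau\sqrt L$, in the range stated in Theorem~\ref{thm:spur}. This determines the critical dimension up to absolute constants in all three parameters (Corollary~\ref{cor:sharp}).
\end{itemize}
To our knowledge, Theorem~\ref{thm:land} is the first result showing that every local minimizer of a $K$-class CE loss is exactly a global minimizer with $d$ logarithmic in $K$. We do not settle the conjecture of \cite{yaras} for the flat softmax with $d\ll K$.

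\paragraph{Prior arts and related works.}
For the flat softmax with $K>d+1$, Lu and Steinerberger \cite{lu} proved that minimizers of the self-dual problem become uniformly distributed as $K\to\infty$. Jiang et al.\ \cite{jiang} related the limit $\tau\to\infty$ to a packing problem, and Alcala et al.\ \cite{alcala} analyzed the range $K\le2d$. These works describe optimal configurations and do not exclude other local minimizers. Simplices for categories and orthogonality between levels of a hierarchy were found in language models by Park et al.\ \cite{park}. Theorem~\ref{thm:opt} obtains this geometry as the exact minimizer of a training loss.

Our problem is also a low-rank factorization of a convex problem in the Gram matrix. For generic linear costs on $N$ unit vectors, dimension about $\sqrt{2N}$ gives a benign landscape \cite{bvb}. Special costs can have spurious minimizers up to dimension $N/2$ \cite{ocarroll}. Wu \cite{wu} obtains bounds independent of $N$ for linear costs of small rank-width, at second-order points satisfying a non-flatness condition. For nonlinear costs, a constant factor of overparameterization suffices under strong convexity in the whole Gram matrix \cite{zhang}, and for the squared stress on complete and block graphs \cite{cris}. Our loss is nonlinear and highly symmetric, and it sees only $bL$ Gram entries per sample, so none of these results applies.

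Three ingredients of our proof come from earlier work. Testing the Hessian along the displacement to a nearby solution is the method of \cite{ge}. Averaging it over Gaussian tangent directions is used in \cite{mei,mcrae}. The orthonormalization formula in Lemma~\ref{lem:orth} is a block version of one due to Paige \cite{paige}.

\paragraph{Notation.}
Matrices and vectors are bold. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product. We write $[n]=\{1,\dots,n\}$, $\mb e_j$ for a standard basis vector, and $\mc{OB}(d,m)$ for the manifold of $d\times m$ matrices with unit columns. Vectors of different lengths are compared after padding with zeros. The symbols $\lesssim$, $\asymp$ and $\Theta$ hide absolute constants.

\section{Nonconvex Formulation with Spherical Constraints}

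\subsection{Basics of the Hierarchical Softmax}

Let $\mc T$ be a rooted tree in which every internal node has $b\ge2$ children, numbered by $[b]$. Its $K\ge b$ leaves are the classes. Class $k$ has depth $\ell_k$, and $L=\max_k\ell_k$. The path to class $k$ visits the internal nodes $v_1(k),\dots,v_{\ell_k}(k)$, starting at the root, and leaves $v_t(k)$ through child $y_t(k)\in[b]$.

Each internal node $v$ has a classifier $\mb W_v=[\mb w_{v,1}\cdots\mb w_{v,b}]\in\R^{d\times b}$. Given a feature $\mb h$, the probability of class $k$ is the product of the softmax probabilities of the decisions on its path. Its negative logarithm is thus a sum of terms
\[
\mc L_{\rm CE}(\mb z,y)=\log\sum_{c=1}^b e^{z_c}-z_y .
\]

\subsection{Riemannian Optimization over the Product of Spheres}

Class $k$ has $n_k\ge1$ samples with features $\mb h_{k,i}$, which form the $N=\sum_kn_k$ columns of $\mb H$. Following \cite{yaras}, we treat the features as free variables and normalize all features and classifiers. For $\mb X=((\mb W_v)_v,\mb H)$ and $\tau>0$, we study
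\begin{equation}\label{eq:f}
\begin{aligned}
\min_{\mb X}\ f(\mb X)&:=\sum_{k=1}^K\frac{b^{-\ell_k}}{n_k}\sum_{i=1}^{n_k}\sum_{t=1}^{\ell_k}
\mc L_{\rm CE}\big(\tau_k\mb W_{v_t(k)}^\top\mb h_{k,i},\,y_t(k)\big),\qquad \tau_k:=\tau\sqrt{\ell_k/L},\\
\text{s.t.}&\quad \mb W_v\in\mc{OB}(d,b)\ \text{ for all }v,\qquad \mb H\in\mc{OB}(d,N).
\end{aligned}
\end{equation}
The main case is the \emph{complete} tree, where $K=b^L$, every class has weight $1/K$, and $\tau_k=\tau$. With balanced classes, \eqref{eq:f} is then the ordinary empirical risk. For other trees, $b^{-\ell_k}$ are the class frequencies for which $\mc T$ is an ideal Huffman code, and our choice of $\tau_k$ gives every decision the same logit scale. We use the constants
\begin{equation}\label{eq:const}
q:=b-1,\qquad \kappa:=\frac{\tau}{\sqrt L},\qquad \theta:=\frac1{q+e^{\kappa b/q}} .
\end{equation}

It helps to read \eqref{eq:f} as an expectation. Walk down from the root, choosing each child uniformly, and then choose a uniform sample of the class reached. We write $\E$ for this expectation, and $k,\ell,v_t,y_t,\mb h$ for the resulting class, depth, nodes, decisions and feature. Sums over $t$ run over $[\ell]$, and sums over $c$ run over $[b]$. Put
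\[
\mb w_{t,c}=\mb w_{v_t,c},\quad m_{t,c}=\ip{\mb w_{t,c}}{\mb h},\quad z_{t,c}=\tau_km_{t,c},\quad
\mb p_t={\rm softmax}(\mb z_t),\quad \mb g_t=\mb p_t-\mb e_{y_t}.
\]
Then $f=\E\sum_t\mc L_{\rm CE}(\mb z_t,y_t)$.

\paragraph{Riemannian derivatives.}
A direction $\mb\Delta$ has one vector for each classifier vector and each feature. Let $\mb\delta_{t,c}$ and $\mb\delta_h$ be those attached to $\mb w_{t,c}$ and $\mb h$. A great circle through $\mb x$ with velocity $\mb\delta$ has acceleration $-\|\mb\delta\|^2\mb x$. Differentiating along great circles gives
\begin{align}
\ip{\grad f}{\mb\Delta}&=\E\sum_{t,c}\tau_kg_{t,c}\big(\ip{\mb\delta_{t,c}}{\mb h-m_{t,c}\mb w_{t,c}}+\ip{\mb\delta_h}{\mb w_{t,c}-m_{t,c}\mb h}\big),\label{eq:grad}\\
\Hess f[\mb\Delta,\mb\Delta]&=\E\sum_t\Var_{\mb p_t}(\dot{\mb z}_t)+\mc S(\mb\Delta)\qquad\text{for tangent }\mb\Delta.\label{eq:hess}
\end{align}
Here $\dot z_{t,c}=\tau_k(\ip{\mb\delta_{t,c}}{\mb h}+\ip{\mb w_{t,c}}{\mb\delta_h})$, $\Var_{\mb p}(\mb u)=\min_a\sum_cp_c(u_c-a)^2$, and
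\begin{equation}\label{eq:S}
\mc S(\mb\Delta):=\E\sum_{t,c}\tau_kg_{t,c}\Big(2\ip{\mb\delta_{t,c}}{\mb\delta_h}-m_{t,c}\big(\|\mb\delta_{t,c}\|^2+\|\mb\delta_h\|^2\big)\Big).
\end{equation}
The expressions \eqref{eq:grad} and \eqref{eq:S} make sense for arbitrary $\mb\Delta$, even with vectors in a larger space. We measure directions by
\[
\|\mb\Delta\|_{\mc T}^2:=\E\sum_t\Big(\frac1b\sum_c\|\mb\delta_{t,c}\|^2+\|\mb\delta_h\|^2\Big),
\]
which weights each vector by how often it is used. We measure gradients by the dual norm $\|\cdot\|_*$.

\section{Main Theoretical Analysis}

\subsection{Global Optimality Condition}

\begin{theorem}[Global Optimality Condition]\label{thm:opt}
For every $d$, every $\tau>0$ and every feasible $\mb X$,
\[
f(\mb X)\ \ge\ f^\star:=\E[\ell]\,\log\big(1+qe^{-\kappa b/q}\big).
\]
Equality holds if and only if $\mb X$ has the following three properties.
\begin{itemize}[leftmargin=*]
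\item \textbf{(NC1) Variability collapse:} $\mb h_{k,i}=\ol{\mb h}_k$ does not depend on $i$.
\item \textbf{(NC2) Orthogonal simplex ETFs:} $\mb W_v^\top\mb W_v=\frac1{b-1}(b\mb I-\mb1\mb1^\top)$ for every $v$, and $\mb W_u^\top\mb W_v=\mb0$ whenever $u$ is a proper ancestor of $v$.
\item \textbf{(NC3) Self-duality along paths:} $\ol{\mb h}_k=\ell_k^{-1/2}\sum_{t=1}^{\ell_k}\mb w_{v_t(k),y_t(k)}$.
\end{itemize}
Such a point exists if and only if $d\ge(b-1)L$.
\end{theorem}

We call these points \emph{\NC\ solutions}. The proof is in Appendix~\ref{app:opt}. For $L=1$ this is the known simplex theorem \cite{lu,yaras}. For $L\ge2$, nothing constrains the relative position of two nodes that do not lie on a common path. In particular, for every $d$ between $(b-1)L$ and $K-1$, there are \NC\ solutions whose classifiers span all of $\R^d$.

\subsection{Global Landscape Analysis}

We now state the main result.

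\begin{theorem}[Global Landscape Analysis]\label{thm:land}
Suppose that $\tau\ge1$ and
\begin{equation}\label{eq:dim}
d\ \ge\ 10^5\,(b-1)\big(L+\tau\sqrt L\big)+80\,\tau^2 .
\end{equation}
Let $\lambda:=\theta\kappa^2/(3000(1+\kappa))$. At every feasible point $\mb X$ of Problem \eqref{eq:f}, at least one of the following holds.
\begin{itemize}[leftmargin=*]
\item \textbf{Gradient domination:} $\|\grad f(\mb X)\|_*^2\ge\frac{\lambda}{16}\big(f(\mb X)-f^\star\big)$.
\item \textbf{Negative curvature:} $\Hess f(\mb X)[\mb\Delta,\mb\Delta]\le-\frac\lambda2\|\mb\Delta\|_{\mc T}^2$ for some tangent $\mb\Delta\ne\mb0$.
\end{itemize}
In particular, every Riemannian critical point is either an \NC\ solution or a strict saddle, and every local minimizer is global.
\end{theorem}

The proof is in Appendix~\ref{app:land}. Its main step rounds an arbitrary point $\mb X$ to an exact \NC\ solution $\wh{\mb X}$ in a \emph{larger} space, at a squared distance controlled by a first-order optimality gap. The difficulty is that a classifier is shared by all the paths below it. It must be rounded without knowing which path will be taken, and errors must not accumulate with depth. We achieve this with an online orthonormalization and a martingale argument. A Gaussian matrix then maps $\wh{\mb X}-\mb X$ back into $\R^d$. This multiplies the useful part of the Hessian by $d-1$, while the harmful part does not grow with $d$.

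\begin{itemize}[leftmargin=*]
\item \emph{Logarithmic dimension.} For every $K$ there is a binary tree with $L=\lceil\log_2K\rceil$. Condition \eqref{eq:dim} then reads $d\gtrsim\log K+\tau^2$. For $\tau\le\sqrt L$ this is optimal up to a constant, since there is no \NC\ solution when $d<L$. To have $f^\star\le\varepsilon\le1/e$, it suffices to take $\tau=\sqrt L\log(L/\varepsilon)$, and then $d\gtrsim L\log^2(L/\varepsilon)$ is enough.
\item \emph{Efficient optimization.} If $\|\grad f(\mb X)\|_*\le\varepsilon$ and the curvature at $\mb X$ exceeds $-\lambda/2$ in every direction, then $f(\mb X)-f^\star\le16\varepsilon^2/\lambda$. These approximate conditions are the ones delivered by Riemannian trust-region and perturbed gradient methods \cite{bac,cb}. The constant $\lambda$ does not depend on $d$ or the sample sizes. At fixed $b$ and $\tau$ it is of order $1/L$.
\item \emph{Constants.} We have not optimized the constants, and \eqref{eq:dim} should be read as a scaling law. For $L=1$ it asks for more than the condition $d>K$ of \cite{yaras}. The gain comes from depth.
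\end{itemize}

\subsection{Sharpness of the Dimension Bound}

One might expect the landscape to be benign as soon as $d$ is a constant multiple of $(b-1)L$. This is false, and the term $b\tau\sqrt L$ in \eqref{eq:dim} is needed.

\begin{theorem}[Spurious Local Minimizers]\label{thm:spur}
Let $\mc T$ be complete, with $b\ge6$ even and $L\ge2$. If
\[
(b-1)L\ \le\ d\ \le\ \min\big\{10^{-4}\,b\tau\sqrt L,\ \ b\sqrt K/8\big\},
\]
then Problem \eqref{eq:f} has a local minimizer that is not global.
\end{theorem}

At the point we construct, the root classifier is a cross-polytope in dimension $b/2$. To become a simplex it must move into new directions. The lower levels have already spread the features over all these directions, so any such move adds noise to the root logits. The gain is linear in $\tau$ and the cost of the noise is quadratic. The same competition produces the temperature condition in the proof of \cite[Theorem~3.2]{yaras}. In a hierarchy it creates actual local minimizers.

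\begin{corollary}[Critical Dimension]\label{cor:sharp}
Let $\mc T$ be complete, with $b\ge6$ even and $L\ge2$, and let $1\le\tau\le b\sqrt L$. Let $d_\star$ be the least integer such that, for all $d\ge d_\star$, every local minimizer is an \NC\ solution. Then
\[
d_\star\ \asymp\ b\big(L+\tau\sqrt L\big).
\]
For $L=2$ this gives $d_\star\asymp\tau\sqrt K$ throughout $1\le\tau\le\sqrt{2K}$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:spur}.

\section{Conclusion \& Discussion}

Under the UFM with normalized features, a label tree reduces the dimension that guarantees a benign landscape from order $K$ to order $\log K$. The minimizers remain explicit, and the required dimension grows with the temperature parameter. Our results are theoretical, and they leave the following questions open.

\paragraph{The remaining parameter range.}
For $\tau\gg b\sqrt L$, our sufficient dimension grows like $\tau^2$ and our necessary dimension at most linearly in $\tau$. Theorem~\ref{thm:spur} also leaves out odd $b$ and $b<6$.

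\paragraph{Other class weights.}
We use the fact that the children of each node carry equal weight. For trees that are not complete, we also use the depth-dependent scale $\tau_k$. Without these choices the minimizers need not be orthogonal simplices, and a different rounding would be needed.

\paragraph{The flat softmax.}
Our argument compares $\mb X$ with a solution in a larger space. It gives exact optimality because the optimal value stops improving at $d=(b-1)L$. For the flat softmax this happens only at $d=K-1$, so the case $d\ll K$ needs other ideas.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Organization of the appendices.}
Appendix~\ref{app:pre} introduces coordinates and two identities. Appendices~\ref{app:opt}, \ref{app:land} and \ref{app:spur} prove Theorems~\ref{thm:opt}, \ref{thm:land} and \ref{thm:spur}. The proofs do not rely on any cited result.

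\section{Preliminaries}\label{app:pre}

\subsection{Simplex Coordinates along a Random Path}

Fix unit vectors $\mb\zeta_1,\dots,\mb\zeta_b\in\R^q$ with pairwise inner products $-1/q$. They satisfy $\sum_c\mb\zeta_c=\mb0$ and $\sum_c\mb\zeta_c\mb\zeta_c^\top=\frac bq\mb I$. Every classifier has a unique representation
\[
\mb w_{v,c}=\ol{\mb w}_v+\mb A_v\mb\zeta_c,\qquad \ol{\mb w}_v=\frac1b\sum_c\mb w_{v,c},\qquad \mb A_v\in\R^{d\times q}.
\]
Averaging the norm constraints over $c$ gives
\begin{equation}\label{eq:unit}
\|\ol{\mb w}_v\|^2+\tfrac1q\|\mb A_v\|_F^2=1 .
\end{equation}
Along the random path, let $\mb A_t=\mb A_{v_t}$ and $\mb A=[\mb A_1\cdots\mb A_\ell]$. Let $\mb\sigma\in\R^{q\ell}$ stack the vectors $\mb\sigma_t=\mb\zeta_{y_t}$. Put $\mb\eta=\sqrt\ell\,\mb h$, so that $z_{t,c}=\kappa\ip{\mb w_{t,c}}{\mb\eta}$. Define the residuals
\[
\mb\rho=\mb\eta-\mb A\mb\sigma,\qquad \mb\xi=\mb A^\top\mb\eta-\mb\sigma,\qquad \xi_{t,c}=\ip{\mb\zeta_c}{\mb\xi_t},
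\]
where $\mb\xi_t\in\R^q$ is block $t$ of $\mb\xi$. With $\chi(x)=x^2/(1+|x|)$, we measure them by
\[
\mc R:=\E\Big[\|\mb\rho\|^2+\sum_t\|\ol{\mb w}_{v_t}\|^2\Big],\qquad \mc H:=\E\sum_{t,c}\chi(\xi_{t,c}).
\]

Call a random matrix $\mb Z=[\mb Z_1\cdots\mb Z_\ell]$, with $q$ columns per block, \emph{predictable} if each $\mb Z_t$ is a function of $v_t$, up to padding with zero rows. The matrices $\mb A$ and $\mb I_{q\ell}$ are predictable. If $\mb M$ is predictable and block upper triangular, then $\mb A\mb M$ is predictable.

\begin{lemma}\label{lem:mart}
If $\mb Z,\mb Z'$ are predictable, then $q\,\E\ip{\mb Z\mb\sigma}{\mb Z'\mb\sigma}=\E\ip{\mb Z}{\mb Z'}$. If $\mb M\in\R^{q\ell\times q\ell}$ is predictable and block upper triangular, then
\begin{equation}\label{eq:test}
\E\ip{\mb M}{\mb A^\top\mb A-\mb I}=q\,\E\big[\ip{\mb M\mb\sigma}{\mb\xi}-\ip{\mb A\mb M\mb\sigma}{\mb\rho}\big].
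\end{equation}
\end{lemma}
\begin{proof}
The node $v_t$ determines all earlier nodes and decisions. Given that the walk reaches an internal node $v_t$, the vector $\mb\sigma_t$ has mean zero and covariance $\mb I/q$. So the terms $\ip{\mb Z_s\mb\sigma_s}{\mb Z'_t\mb\sigma_t}$ with $s\ne t$ have mean zero, and those with $s=t$ give the first claim. Applying it to the pairs $(\mb A\mb M,\mb A)$ and $(\mb M,\mb I)$ shows that the left side of \eqref{eq:test} equals $q\,\E\ip{\mb M\mb\sigma}{(\mb A^\top\mb A-\mb I)\mb\sigma}$. Finally, $(\mb A^\top\mb A-\mb I)\mb\sigma=\mb\xi-\mb A^\top\mb\rho$.
\end{proof}

\subsection{The Optimality Gap}

If $\mb p,\mb p'$ are the softmax vectors of $\mb z,\mb z'$, a direct computation gives
\begin{equation}\label{eq:breg}
\mc L_{\rm CE}(\mb z,y)-\mc L_{\rm CE}(\mb z',y)=\ip{\mb p'-\mb e_y}{\mb z-\mb z'}+\KL(\mb p'\|\mb p).
\end{equation}
Define the target logits $z^\star_{t,c}=\kappa\ip{\mb\zeta_c}{\mb\sigma_t}$, whose expected total loss is $f^\star$. Their softmax $\mb p_t^\star$ has all entries at least $\theta$, with equality for $c\ne y_t$. Put
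\[
\Gamma:=\E\sum_t\ip{\mb g_t}{\mb z_t-\mb z_t^\star},\qquad
J_{t,c}:=(p_{t,c}-p^\star_{t,c})\log\frac{p_{t,c}}{p^\star_{t,c}}\ge0 .
\]

\begin{lemma}\label{lem:gap}
At every feasible point,
\begin{equation}\label{eq:gap}
f-f^\star=\E\sum_t\KL(\mb p_t^\star\|\mb p_t)+\frac{b\theta\kappa}2\mc R,\qquad
\Gamma=\E\sum_{t,c}J_{t,c}+\frac{b\theta\kappa}2\mc R .
\end{equation}
Moreover, $\Gamma\ge f-f^\star$ and $\Gamma\ge\frac{\theta\kappa^2}{4(1+\kappa)}(\mc H+\mc R)$.
\end{lemma}
\begin{proof}
Since $\mb p_t^\star-\mb e_{y_t}=\theta\mb1-b\theta\mb e_{y_t}$, we have
\[
\sum_t\ip{\mb p_t^\star-\mb e_{y_t}}{\mb z_t-\mb z_t^\star}=b\theta\kappa\big(\ell-\ip{\mb A\mb\sigma}{\mb\eta}\big).
\]
Lemma~\ref{lem:mart} and \eqref{eq:unit} give $\E\|\mb A\mb\sigma\|^2=\E[\ell-\sum_t\|\ol{\mb w}_{v_t}\|^2]$. As $\|\mb\eta\|^2=\ell$, expanding $\|\mb\rho\|^2$ yields $\E[\ell-\ip{\mb A\mb\sigma}{\mb\eta}]=\mc R/2$. The first identity now follows from \eqref{eq:breg}. The second follows from $\ip{\mb p_t-\mb p_t^\star}{\mb z_t-\mb z_t^\star}=\sum_cJ_{t,c}$. This sum equals $\KL(\mb p^\star_t\|\mb p_t)+\KL(\mb p_t\|\mb p^\star_t)$, so $\Gamma\ge f-f^\star$.

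For the last bound, fix $t$, let $x_c=\log(p_{t,c}/p^\star_{t,c})$, and let $\ol x$ be the average of the $x_c$. Then
\begin{equation}\label{eq:center}
x_c-\ol x=\kappa\,\xi_{t,c}.
\end{equation}
The function $\chi$ is even and convex. It satisfies
\[
x(e^x-1)\ge\chi(x),\qquad \chi(2x)\le4\chi(x),\qquad \chi(\kappa x)\ge\frac{\kappa^2}{1+\kappa}\chi(x).
\]
Hence $\chi(x_c-\ol x)\le2\chi(x_c)+2\chi(\ol x)$, and Jensen's inequality gives
\[
\sum_cJ_{t,c}\ge\theta\sum_c\chi(x_c)\ge\frac\theta4\sum_c\chi(x_c-\ol x)\ge\frac{\theta\kappa^2}{4(1+\kappa)}\sum_c\chi(\xi_{t,c}).
\]
It remains to note that $b\theta\kappa/2\ge\theta\kappa^2/(1+\kappa)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}
By \eqref{eq:gap}, $f\ge f^\star$. By \eqref{eq:gap} and \eqref{eq:center}, equality holds if and only if $\ol{\mb w}_v=\mb0$ at every node and $\mb\rho=\mb0$, $\mb\xi=\mb0$ for every sample.

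Suppose these conditions hold. Let $\mb M$ be the block upper triangular part of $\mb A^\top\mb A-\mb I$, including the diagonal blocks. It is predictable, and \eqref{eq:test} gives $\E\|\mb M\|_F^2=0$. So $\mb A^\top\mb A=\mb I$ on every path. Together with $\ol{\mb w}_v=\mb0$, this is (NC2). The equation $\mb\rho=\mb0$ is then (NC1) and (NC3). Conversely, (NC1)--(NC3) give $\ol{\mb w}_v=\mb0$, $\mb A^\top\mb A=\mb I$ and $\mb\rho=\mb0$, and hence $\mb\xi=\mb0$.

On a longest path, $\mb A^\top\mb A=\mb I$ requires $d\ge qL$. If $d\ge qL$, we obtain an \NC\ solution by giving each level its own $q$ coordinates.
\end{proof}

\section{Proof of Theorem~\ref{thm:land}}\label{app:land}

We first describe the orthonormalization, then use it to round any point to an \NC\ solution, and finally construct the direction of negative curvature.

\subsection{Online Orthonormalization}

Let $\mb B=[\mb B_1\ \mb B_2\ \cdots]$ be any matrix with $d$ rows, partitioned into column blocks, and let $\mb G=\mb B^\top\mb B$. Let $\mb U$ be block upper triangular, with $\mb U_{ij}=\mb G_{ij}$ for $i<j$ and $\mb U_{jj}=(\mb I+\mb G_{jj})/2$. Then $\mb U$ is invertible and $\mb U+\mb U^\top=\mb I+\mb G$. Define
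\[
\mb V=\mb U^{-1},\qquad \mb T=\mb I-\mb V,\qquad \wh{\mb B}=\begin{bmatrix}\mb B\mb V\\ \mb T\end{bmatrix},\qquad \epsilon=\|\wh{\mb B}-\mb B\|_F^2 .
\]
Let $\widetilde{\mb T}$ be $\mb T$ with its off-diagonal blocks doubled. By triangularity, block column $j$ of each of $\mb V,\mb T,\widetilde{\mb T},\wh{\mb B}$ depends only on $\mb B_1,\dots,\mb B_j$.

\begin{lemma}\label{lem:orth}
The following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\wh{\mb B}^\top\wh{\mb B}=\mb I$. In particular, $\|\mb T\|\le1$.
\item $\|\mb T\|_F^2\le\epsilon=\ip{\widetilde{\mb T}}{\mb G-\mb I}$.
\item $\|\mb B\mb Z\|_F\le\|\mb Z\|_F+\sqrt\epsilon\,\|\mb Z\|$ for every $\mb Z$.
\item Let $\mb R_{i,j}=\sum_{l\le j}\mb V_{il}\mb B_l^\top$. For $i<j$,
\[
\mb T_{ij}=\mb R_{i,j-1}\mb B_j\mb V_{jj},\qquad \mb R_{i,j}=\mb R_{i,j-1}\big(\mb I-\mb B_j\mb V_{jj}\mb B_j^\top\big).
\]
If $\mb B_j$ has orthonormal columns, then $\mb V_{jj}=\mb I$ and $\mb T_{jj}=\mb0$.
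\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\wh{\mb B}^\top\wh{\mb B}=\mb V^\top(\mb U+\mb U^\top)\mb V+\mb I-\mb V-\mb V^\top=\mb I$.

(b) We have
\[
\epsilon=\|\mb B\mb T\|_F^2+\|\mb T\|_F^2=\ip{\mb T}{(\mb U+\mb U^\top)\mb T}=2\ip{\mb T}{\mb U\mb T}=2\ip{\mb T}{\mb U-\mb I}=\ip{\widetilde{\mb T}}{\mb G-\mb I}.
\]

(c) Write $\mb B\mb Z=\wh{\mb B}\mb Z+(\mb B-\wh{\mb B})\mb Z$ and use (a).

(d) Block $(i,j)$ of $\mb V\mb U=\mb I$ reads $\mb R_{i,j-1}\mb B_j+\mb V_{ij}\mb U_{jj}=\mb0$. All the claims follow, since $\mb V_{jj}=\mb U_{jj}^{-1}$ and $\mb T_{ij}=-\mb V_{ij}$.
\end{proof}

\subsection{Rounding to a Neural Collapse Solution}

\begin{prop}\label{prop:round}
For every feasible $\mb X$ in dimension $d$, there is an \NC\ solution $\wh{\mb X}$ in dimension $d+2bL$ such that
\[
\|\wh{\mb X}-\mb X\|_{\mc T}^2\le672(\mc H+\mc R)\le\Gamma/\lambda .
\]
\end{prop}

\begin{proof}
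The second inequality follows from Lemma~\ref{lem:gap}. For the first, we combine Lemma~\ref{lem:orth}(b) with \eqref{eq:test}. Since $\chi$ grows only linearly, the test vector $\mb M\mb\sigma$ in \eqref{eq:test} must have bounded coordinates. We enforce this by inserting auxiliary blocks.

\smallskip\noindent\textbf{Step 1: construction.}
Along the random path, apply the orthonormalization to
\[
\mb B=[\mb A_1\ \mb Q_1\ \mb A_2\ \mb Q_2\ \cdots\ \mb Q_{\ell-1}\ \mb A_\ell].
\]
Each $\mb Q_s$ is empty or has orthonormal columns, and it is defined recursively as follows. For $t\le s$, let $\mb M_{ts}$ be the block of $\widetilde{\mb T}$ in the rows of $\mb A_t$ and the columns of $\mb A_s$. Let $\mb R^{(t,s)}$ be the matrix $\mb R_{i,j}$ of Lemma~\ref{lem:orth}(d) for the same two blocks. Put
\[
\phi_{t,c}^{(s)}=\sum_{s'=t}^s\mb\zeta_c^\top\mb M_{ts'}\mb\sigma_{s'} .
\]
These objects involve only the blocks up to $\mb A_s$ and the decisions $y_1,\dots,y_s$. Say that $(t,c)$ \emph{stops at $s$} if $s$ is the first index with $|\phi^{(s)}_{t,c}|\ge26$. Let $\mb Q_s$ be an orthonormal basis, chosen by a fixed rule, of
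\[
{\rm span}\big\{(\mb R^{(t,s)})^\top\mb\zeta_c:\ (t,c)\text{ stops at }s\big\}.
\]

All blocks up to $\mb A_s$ are functions of $v_s$. Hence the block upper triangular matrix $\mb M=(\mb M_{ts})$ is predictable. So is the matrix $\wh{\mb A}$ formed by the columns of $\wh{\mb B}$ that correspond to $\mb A$. Its block $t$ can therefore be written as $\wh{\mb A}_{v_t}$. The matrix $\mb B$ has at most $qL+bL$ columns, so the columns of these blocks lie in $\R^{d+2bL}$. By Lemma~\ref{lem:orth}(a), $\wh{\mb A}^\top\wh{\mb A}=\mb I$ on every path. Thus
\[
\wh{\mb w}_{v,c}=\wh{\mb A}_v\mb\zeta_c,\qquad \wh{\mb h}=\wh{\mb A}\mb\sigma/\sqrt\ell
\]
defines an \NC\ solution $\wh{\mb X}$.

\smallskip\noindent\textbf{Step 2: the test vector.}
Let $\mb\phi=\mb M\mb\sigma$ and $\phi_{t,c}=\ip{\mb\zeta_c}{\mb\phi_t}=\phi^{(\ell)}_{t,c}$. Suppose that $(t,c)$ stops at $s<\ell$. Then $\mb\zeta_c^\top\mb R^{(t,s)}(\mb I-\mb Q_s\mb Q_s^\top)=\mb0$. By the recursion in Lemma~\ref{lem:orth}(d), this row vector stays zero at all later blocks. So $\mb\zeta_c^\top\mb M_{ts'}=\mb0$ for all $s'>s$, and $\phi_{t,c}=\phi_{t,c}^{(s)}$. Each increment of $\phi^{(s)}_{t,c}$ is at most $2$ in absolute value, because $\|\mb T\|\le1$. If $\mu$ is the total number of auxiliary columns, we conclude that
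\begin{equation}\label{eq:stop}
|\phi_{t,c}|\le28,\qquad \mu\le\frac1{26^2}\sum_{t,c}\phi_{t,c}^2=\frac{b}{676\,q}\|\mb\phi\|^2 .
\end{equation}
By Lemma~\ref{lem:orth}(a,b), $\|\mb M\|\le3$ and $\|\mb M\|_F\le2\sqrt\epsilon$. Part (c) then gives $\|\mb A\mb M\|_F\le5\sqrt\epsilon$. By Lemma~\ref{lem:mart} and $b/q^2\le2$,
\begin{equation}\label{eq:mom}
q\,\E\|\mb\phi\|^2\le4\,\E\epsilon,\qquad q\,\E\|\mb A\mb\phi\|^2\le25\,\E\epsilon,\qquad \E\mu\le\frac{8}{676}\E\epsilon\le\frac{\E\epsilon}{80}.
\end{equation}

\smallskip\noindent\textbf{Step 3: the auxiliary columns cost little.}
Let $\mb P$ be the coordinate projector onto the auxiliary columns. The auxiliary diagonal blocks of $\mb T$ vanish, so Lemma~\ref{lem:orth}(b) gives
\[
\epsilon=\ip{\mb M}{\mb A^\top\mb A-\mb I}+2\ip{\mb B\mb P}{\mb B\mb T^\top\mb P}+2\ip{\mb B\mb P}{\mb B(\mb I-\mb P)\mb T\mb P}.
\]
Here $\|\mb B\mb P\|_F=\sqrt\mu$. Both $\mb T^\top\mb P$ and $(\mb I-\mb P)\mb T\mb P$ have spectral norm at most $1$ and Frobenius norm at most $\sqrt\mu$. By Lemma~\ref{lem:orth}(c), the last two terms sum to at most
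\[
4\sqrt\mu(\sqrt\mu+\sqrt\epsilon)\le20\mu+\epsilon/4 .
\]
Taking expectations and using \eqref{eq:mom} and \eqref{eq:test}, we get
\begin{equation}\label{eq:half}
\tfrac12\E\epsilon\le q\,\E\big[\ip{\mb\phi}{\mb\xi}-\ip{\mb A\mb\phi}{\mb\rho}\big].
\end{equation}

\smallskip\noindent\textbf{Step 4: conclusion.}
If $|a|\le28$, then $ax\le a^2/32+56\chi(x)$ for all real $x$. Indeed, for $|x|\le1$ use $ax\le a^2/32+8x^2$ and $x^2\le2\chi(x)$. For $|x|>1$ use $|x|\le2\chi(x)$. Since $\ip{\mb\phi}{\mb\xi}=\frac qb\sum_{t,c}\phi_{t,c}\xi_{t,c}$, the bound \eqref{eq:stop} yields
\[
\ip{\mb\phi}{\mb\xi}\le\tfrac1{32}\|\mb\phi\|^2+56\sum_{t,c}\chi(\xi_{t,c}).
\]
Also $|\ip{\mb A\mb\phi}{\mb\rho}|\le\frac1{200}\|\mb A\mb\phi\|^2+50\|\mb\rho\|^2$. Inserting these into \eqref{eq:half} and using \eqref{eq:mom} gives $\frac14\E\epsilon\le q(56\mc H+50\mc R)$.

Finally,
\[
\frac1b\sum_c\|\wh{\mb w}_{v,c}-\mb w_{v,c}\|^2=\|\ol{\mb w}_v\|^2+\frac1q\|\wh{\mb A}_v-\mb A_v\|_F^2,\qquad
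\ell\|\wh{\mb h}-\mb h\|^2\le2\|(\wh{\mb A}-\mb A)\mb\sigma\|^2+2\|\mb\rho\|^2 .
\]
By Lemma~\ref{lem:mart} and $\|\wh{\mb A}-\mb A\|_F^2\le\epsilon$,
\[
\|\wh{\mb X}-\mb X\|_{\mc T}^2\le\frac3q\E\epsilon+2\mc R\le672\mc H+602\mc R.\qedhere
\]
\end{proof}

\subsection{Negative Curvature}

Let $\mb D=\wh{\mb X}-\mb X$. Write $\mb d_x$ for its component at a unit vector $\mb x$ of $\mb X$, and $\mb d_{t,c}$, $\mb d_h$ along the random path. Since $\mb x+\mb d_x$ is a unit vector, $\|\mb d_x\|\le2$ and $\ip{\mb x}{\mb d_x}=-\|\mb d_x\|^2/2$. Put
\[
\Lambda:=\E\sum_{t,c}|g_{t,c}|\big(\|\mb d_{t,c}\|^2+\|\mb d_h\|^2\big).
\]

\begin{lemma}\label{lem:D}
We have $\mc S(\mb D)=-2\Gamma-2\ip{\grad f}{\mb D}$ and $\Lambda\le(6q\theta/\lambda+16)\,\Gamma$.
\end{lemma}
\begin{proof}
For a pair $(\mb w,\mb h)$ with $m=\ip{\mb w}{\mb h}$,
\[
\ip{\wh{\mb w}}{\wh{\mb h}}-m=\ip{\mb d_w}{\mb h-m\mb w}+\ip{\mb d_h}{\mb w-m\mb h}+\ip{\mb d_w}{\mb d_h}-\frac m2\big(\|\mb d_w\|^2+\|\mb d_h\|^2\big).
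\]
Multiply by $\tau_kg_{t,c}$, sum over $t,c$, and take expectations. The logits of $\wh{\mb X}$ are $\mb z^\star_t$, so we obtain $-\Gamma=\ip{\grad f}{\mb D}+\frac12\mc S(\mb D)$.

For the second claim, $|g_{t,y_t}|=\sum_{c\ne y_t}p_{t,c}$ gives
\[
\Lambda=\E\sum_t\sum_{c\ne y_t}p_{t,c}\,a_{t,c},\qquad a_{t,c}:=\|\mb d_{t,c}\|^2+\|\mb d_{t,y_t}\|^2+2\|\mb d_h\|^2\le16 .
\]
For $c\ne y_t$ we have $p_{t,c}\le3\theta+J_{t,c}$, because $p_{t,c}>3\theta$ implies $J_{t,c}\ge p_{t,c}-\theta$. Since $y_t$ is uniform given $v_t$, we have $\E\sum_t\sum_{c\ne y_t}a_{t,c}=2q\|\mb D\|_{\mc T}^2$. Hence \eqref{eq:gap} gives $\Lambda\le6q\theta\|\mb D\|^2_{\mc T}+16\Gamma$. Now apply Proposition~\ref{prop:round}.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\tau\ge1$, and let $\mb\Omega\in\R^{d\times(d+2bL)}$ have independent standard Gaussian entries. Define a tangent direction $\mb\Delta$ by $\mb\delta_x=(\mb I-\mb x\mb x^\top)\mb\Omega\mb d_x$. Then
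\[
\E_{\mb\Omega}\|\mb\Delta\|_{\mc T}^2=(d-1)\|\mb D\|_{\mc T}^2,\qquad
\E_{\mb\Omega}\Hess f[\mb\Delta,\mb\Delta]\le(d-1)\,\mc S(\mb D)+5\tau^2\Lambda .
\]
\end{lemma}
\begin{proof}
For any two unit vectors $\mb x,\mb x'$ of $\mb X$,
\[
\E_{\mb\Omega}\ip{\mb\delta_x}{\mb\delta_{x'}}=\big(d-2+\ip{\mb x}{\mb x'}^2\big)\ip{\mb d_x}{\mb d_{x'}} .
\]
This gives the first claim. By \eqref{eq:S} and $\tau_k\le\tau$, it also gives
\[
\E_{\mb\Omega}\mc S(\mb\Delta)=(d-1)\mc S(\mb D)-2\,\E\sum_{t,c}\tau_kg_{t,c}(1-m_{t,c}^2)\ip{\mb d_{t,c}}{\mb d_h}\le(d-1)\mc S(\mb D)+\tau\Lambda .
\]
For the other term of \eqref{eq:hess}, we have
\[
\Var_{\mb p_t}(\dot{\mb z}_t)\le\sum_{c\ne y_t}p_{t,c}(\dot z_{t,c}-\dot z_{t,y_t})^2\le2\sum_c|g_{t,c}|\,\dot z_{t,c}^2
\]
and $\E_{\mb\Omega}\dot z_{t,c}^2\le2\tau^2(\|\mb d_{t,c}\|^2+\|\mb d_h\|^2)$. So this term contributes at most $4\tau^2\Lambda$. Finally, $\tau\le\tau^2$.
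\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
By Lemma~\ref{lem:D}, the definition of $\lambda$, the identity $\tau^2=\kappa^2L$ and \eqref{eq:dim},
\[
5\tau^2\Lambda\le\big(9\cdot10^4\,q(L+\tau\sqrt L)+80\tau^2\big)\Gamma\le(d-1)\Gamma .
\]
Lemmas~\ref{lem:D} and \ref{lem:gauss} therefore give
\[
\E_{\mb\Omega}\Hess f[\mb\Delta,\mb\Delta]\le(d-1)\big(-\Gamma-2\ip{\grad f}{\mb D}\big).
\]
Suppose that gradient domination fails. Then $\|\grad f\|_*^2<\lambda(f-f^\star)/16\le\lambda\Gamma/16$. In particular $f>f^\star$, so $\mb D\ne\mb0$ and $\mb\Delta\ne\mb0$ almost surely. Since $\|\mb D\|_{\mc T}^2\le\Gamma/\lambda$, we have $2|\ip{\grad f}{\mb D}|\le\Gamma/2$. Hence
\[
\E_{\mb\Omega}\Hess f[\mb\Delta,\mb\Delta]\le-\frac{d-1}2\,\Gamma\le-\frac\lambda2\,\E_{\mb\Omega}\|\mb\Delta\|_{\mc T}^2 .
\]
Some nonzero realization of $\mb\Delta$ then satisfies the negative curvature bound. At a critical point, gradient domination forces $f=f^\star$, so the last assertion follows from Theorem~\ref{thm:opt}.
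\end{proof}

\section{Proof of Theorem~\ref{thm:spur}}\label{app:spur}

Write $b=2r$ with $r\ge3$, and label the children of the root by $\pm j$, $j\in[r]$. The assumption $qL\le10^{-4}b\kappa L$ implies $\kappa>48$.

\subsection{Construction of the Point}

\paragraph{Classifiers.}
At the root, put $\mb w_{\pm j}=\pm\mb e_j$. Every other internal node $v$ gets $\mb w_{v,c}=\mb A_v\mb\zeta_c$, where the columns of $\mb A_v$ are $q$ distinct vectors among $\mb e_{r+1},\dots,\mb e_d$. We choose these coordinates as follows.

Let $L_0=\lceil L/2\rceil$ and $L_1=\lfloor L/2\rfloor\ge L/3$. Each of the levels $t=2,\dots,L_0$ gets its own $q$ coordinates. Arrange the remaining $d'=d-r-q(L_0-1)\ge qL_1$ coordinates on a cycle. Each node at depth $L_0$ receives a window of $qL_1$ consecutive coordinates of the cycle, and its subtree uses $q$ of them per level. Thus the nodes on any one path use disjoint coordinates.

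To place the windows, form $\lfloor r/2\rfloor\ge b/6$ disjoint couples $(j,j')$ of indices in $[r]$. For each couple, call the nodes at depth $L_0$ in the subtree of child $+j$ \emph{representatives}. Their total number is $n_w\ge b^{L_0}/6$. Lay their windows end to end around the cycle. Copy the subtree of $+j$ to those of $-j$, $+j'$ and $-j'$. If $r$ is odd, the two children of the leftover index copy any of these subtrees.

The total length of the representatives' windows is $n_wqL_1\ge q\sqrt K/6\ge b\sqrt K/8\ge d'$. So each coordinate of the cycle lies in at least
\begin{equation}\label{eq:cover}
\lfloor n_wqL_1/d'\rfloor\ge n_wqL_1/(2d)
\end{equation}
of these windows. The coordinates of levels $2,\dots,L_0$ are used by all paths. Hence every coordinate $i>r$ is used by the paths through at least $n_wqL_1/(2d)$ representatives.

\paragraph{Features.}
Set
\[
\mb\eta=\alpha\,\mb w_{y_1}+\beta\sum_{t\ge2}\mb A_t\mb\sigma_t,\qquad \alpha,\beta>0,\qquad \alpha^2+(L-1)\beta^2=L .
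\]
If $y_1=\pm j$, each of the $b-2$ root children $\pm l$ with $l\ne j$ has probability $p=1/(e^{\kappa\alpha}+b-2+e^{-\kappa\alpha})$. The child $\mp j$ has probability $pe^{-\kappa\alpha}$. Define
\[
F_1=(b-2+2e^{-\kappa\alpha})\,p,\qquad F_2=\frac b{q+e^{\kappa\beta b/q}} .
\]
If $\alpha=2\beta$, then $F_1\le b/(e^{\kappa\alpha}+b-2)\le\frac65F_2$. If $\alpha=\beta/2$, then $F_1\ge(b-2)/(q+e^{\kappa\alpha})\ge\frac23F_2$. By continuity, we can choose $\alpha/\beta\in[\frac12,2]$ so that
\[
F_1/\alpha=F_2/\beta=:\nu .
\]
Since $1$ lies between $\alpha$ and $\beta$, both belong to $[\frac12,2]$.

Call the resulting point $\mb X^0$, and its logits and probabilities $\mb z_t^0$ and $\mb p^0_t$. Its root classifier is not a simplex and $d\ge qL$, so by Theorem~\ref{thm:opt} it is not a global minimizer.

\subsection{Local Minimality}

For $\mb x\in\R^r$ with mean $\ol x$, define the quadratic forms
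\[
S(\mb x)=\sum_l(x_l-\ol x)^2,\qquad S_j(\mb x)=\min_a\sum_{l\ne j}(x_l-a)^2 .
\]
They satisfy
\begin{equation}\label{eq:SS}
S(\mb x)=S_j(\mb x)+\frac r{r-1}(x_j-\ol x)^2,\qquad S\le3(S_j+S_{j'})\quad\text{for }j\ne j'.
\end{equation}
The identity is the usual update formula for a sum of squared deviations. For the inequality, $rS$ is the sum of $(x_l-x_{l'})^2$ over all unordered pairs, and $(r-1)S_j$ is the sum over the pairs avoiding $j$. Only the pair $\{j,j'\}$ avoids neither index. Its term is at most $2(x_j-x_l)^2+2(x_l-x_{j'})^2$ for any third index $l$.

\begin{proof}[Proof of Theorem~\ref{thm:spur}]
Let $\mb X$ be feasible and close to $\mb X^0$. Write its root classifier as $\mb w_{\pm j}=\mb n_j\pm\mb o_j$, so that $\ip{\mb n_j}{\mb o_j}=0$ and $\|\mb o_j\|^2=1-\|\mb n_j\|^2$. Let $\mb N=[\mb n_1\cdots\mb n_r]$, and let $\ol{\mb n}$ be the mean of its columns. By \eqref{eq:breg},
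\begin{equation}\label{eq:two}
f(\mb X)-f(\mb X^0)\ge\E\sum_t\ip{\mb p_t^0-\mb e_{y_t}}{\mb z_t-\mb z_t^0}+\E\KL(\m p_1^0\|\mb p_1).
\end{equation}

\noindent\textbf{The linear term.}
We have $\sum_t\ip{\mb p_t^0-\mb e_{y_t}}{\mb z_t}=-\kappa\ip{\mb u}{\mb\eta}$, where for $y_1=\pm j$
\[
\mb u:=\sum_t\mb W_{v_t}(\mb e_{y_t}-\mb p_t^0)=\pm F_1\mb o_j+bp\,(\mb n_j-\ol{\mb n})+F_2\sum_{t\ge2}\mb A_t\mb\sigma_t .
\]
At $\mb X^0$ we have $\mb u=\nu\mb\eta$, so $\ip{\mb u}{\mb\eta}=\nu L$. At $\mb X$ we use $\ip{\mb u}{\mb\eta}\le\nu L/2+\|\mb u\|^2/(2\nu)$. The three summands of $\mb u$ are orthogonal in expectation. By Lemma~\ref{lem:mart}, \eqref{eq:unit} and $F_1^2+(L-1)F_2^2=\nu^2L$,
\[
\E\|\mb u\|^2\le\nu^2L-\frac{F_1^2}r\sum_j\|\mb n_j\|^2+\frac{b^2p^2}r\sum_j\|\mb n_j-\ol{\mb n}\|^2 .
\]
Now $F_1\ge(b-2)p$, $(b-2)^2\ge16$ and $(b^2-(b-2)^2)/r\le8$. So the first term of \eqref{eq:two} is at least
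\[
\gamma\Big(16\|\ol{\mb n}\|^2-8\sum_j\|\mb n_j-\ol{\mb n}\|^2\Big),\qquad \gamma:=\frac{\kappa p^2}{2\nu}\le\frac{\kappa p}{b-2}.
\]

\noindent\textbf{The divergence term.}
By Taylor's theorem, $\KL(\mb p_1^0\|\mb p_1)=\frac12\Var_{\tilde{\mb p}}(\mb z_1-\mb z_1^0)$, where $\tilde{\mb p}$ is the softmax of a point between $\mb z_1^0$ and $\mb z_1$. Let $y_1=\pm j$. For $\mb X$ close enough to $\mb X^0$, we have $\tilde p_{\pm l}\ge p/2$ for all $l\ne j$. For these $l$, the entries $\pm l$ of $\mb z_1-\mb z^0_1$ have average $\kappa\ip{\mb n_l}{\mb\eta}$. Therefore
\[
\KL(\mb p_1^0\|\mb p_1)\ge\frac{\kappa^2p}2S_j(\mb N^\top\mb\eta)\ge\gamma\,\frac{\kappa b}3\,S_j(\mb N^\top\mb\eta).
\]
Together, the two estimates give $f(\mb X)-f(\mb X^0)\ge\gamma\,\mc B_{\mb H}(\mb N)$, where
\[
\mc B_{\mb H}(\mb N):=16\|\ol{\mb n}\|^2-8\sum_j\|\mb n_j-\ol{\mb n}\|^2+\frac{\kappa b}3\,\E\,S_{|y_1|}(\mb N^\top\mb\eta).
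\]
The quadratic form $\mc B_{\mb H}$ and the subspace $\{\mb N:\ip{\mb n_j}{\mb o_j}=0\text{ for all }j\}$ depend continuously on $\mb X$ near $\mb X^0$. It thus suffices to show that $\mc B_{\mb H^0}$ is positive definite on $\{\mb N:\ip{\mb n_j}{\mb e_j}=0\text{ for all }j\}$.

\smallskip\noindent\textbf{Positive definiteness.}
At $\mb X^0$, the matrix
\[
\E[\mb\eta\mb\eta^\top\mid y_1]=\alpha^2\mb w_{y_1}\mb w_{y_1}^\top+\frac{\beta^2}q\sum_{t\ge2}\E[\mb A_t\mb A_t^\top\mid y_1]
\]
is diagonal. So the form is a sum over the rows of $\mb N$. If row $i$ equals $\mb x\in\R^r$, it contributes
\[
16\,\ol x^2-8S(\mb x)+\frac{\kappa b}3\sum_j\pi_{ij}S_j(\mb x),\qquad \pi_{ij}:=\E\big[\eta_i^2\,\mathbf 1\{y_1=\pm j\}\big].
\]

\emph{Case 1: $i\le r$.} Here $x_i=0$ and $\pi_{ii}=\alpha^2/r\ge1/(2b)$. By \eqref{eq:SS} and $r\ge3$, the contribution is at least $4\ol x^2+(\kappa/6-8)S_i(\mb x)$. This is positive unless $\mb x=\mb0$.

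\emph{Case 2: $i>r$.} Consider a representative of the couple $(j,j')$ whose paths use coordinate $i$. With its three copies, it adds $2b^{-L_0}\beta^2/q\ge b^{-L_0}/(2q)$ to both $\pi_{ij}$ and $\pi_{ij'}$. By \eqref{eq:cover} and \eqref{eq:SS},
\[
\sum_j\pi_{ij}S_j(\mb x)\ge\frac{n_wqL_1}{2d}\cdot\frac{b^{-L_0}}{2q}\cdot\frac{S(\mb x)}3\ge\frac{L}{216\,d}\,S(\mb x).
\]
Since $\kappa bL/(648d)\ge10^4/648>9$, the contribution is at least $16\ol x^2+S(\mb x)$. This is again positive unless $\mb x=\mb0$.

Hence $\mb X^0$ is a local minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Since $\tau^2\le b\tau\sqrt L$, Theorem~\ref{thm:land} gives $d_\star\lesssim b(L+\tau\sqrt L)$.

In dimension $qL-1$ a minimizer exists by compactness, and it is not an \NC\ solution. So $d_\star\ge qL$. Next, $10^{-4}b\tau\sqrt L\le10^{-4}b^2L\le b\sqrt K/8$. If $10^{-4}b\tau\sqrt L\ge qL$, then Theorem~\ref{thm:spur} applies with $d=\lfloor10^{-4}b\tau\sqrt L\rfloor$. In either case,
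\[
d_\star\ge\max\big\{qL,\ 10^{-4}b\tau\sqrt L\big\}\gtrsim b(L+\tau\sqrt L).\qedhere
\]
\end{proof}

\end{document}
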